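# The Average Risk of Linear Programming Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a linear program (LP) with estimated coefficients can be estimated at rate $\sqrt n$ at every fixed program, but at no rate uniformly. We determine how well it can be estimated on average. In the Gaussian coefficient experiment, take any continuous, compactly supported prior density that is positive at some degenerate program. The smallest average mean squared error is then asymptotic to $C_1\log n/n$, with an explicit constant. Voronin's debiased penalty estimator attains this bound if and only if its diverging penalty grows faster than $\sqrt{n/\log n}$. Without debiasing, the best rate is $n^{-3/4}$. Requiring mean squared error $O(1/n)$ at every program raises the optimal constant to exactly $C_1+C_2$, which a rank pretest attains. These results rest on an inverse-square law for Lagrange multipliers. We also prove that law in a sharp nonasymptotic form that does not involve the number of variables.

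## 1. Introduction

Linear moment inequalities confine a parameter $\theta$ to a polytope. The sharp lower bound on $p'\theta$ is then
$$V(\mu)=\min\{p'\theta:\ \theta\in\Theta,\ M\theta\ge c\},\qquad \mu=\operatorname{vec}(M,c).\tag{1}$$
In revealed-preference applications such as Holmes (2011), both $M$ and $c$ are estimated. Estimating (1) is difficult because $V$ is discontinuous at degenerate programs and very steep near them.

Voronin (2025) describes the two extremes of this problem. At each fixed program, his debiased penalty estimator is $\sqrt n$-consistent for any penalty $1\ll w_n\ll\sqrt n$. Over all programs, no estimator is uniformly consistent. Neither statement says how much weakly identified programs matter. Nor does either identify a best penalty, and his uniform rates are the same with and without debiasing.

We ask what happens when mean squared error is averaged over programs. The answer depends on how frequent weak identification is. We show that Lagrange multipliers of size $w$ occur with probability of order $w^{-2}$. The standard error of the bound has the same tail, so its second moment diverges logarithmically. As a result, the optimal average risk is $(C_1+o(1))\log n/n$, for any numbers of variables and inequalities.

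This criterion separates estimators that the pointwise theory treats alike. The debiased penalty estimator has average risk asymptotic to
$$C_1\frac{\log n}{n}+\frac{C_0}{w_n^2}.$$
In the window $\sqrt{n/\log n}\ll w_n\ll\sqrt n$, it is therefore pointwise $\sqrt n$-consistent and asymptotically Bayes for all the priors we consider. The penalized value without debiasing loses a polynomial factor under every choice of penalty.

A continuous prior gives no mass to exactly degenerate programs, although economic structure may produce them. We therefore also minimize average risk among estimators whose mean squared error is $O(1/n)$ at every program. Protecting this null set has a first-order cost, which we compute exactly. An optimal estimator tests the rank of the sample optimal basis at a critical value of about $2\log n$. It penalizes only when the test fails to reject or the sample LP is infeasible.

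### Relationship to literature

The estimator we study and its pointwise rate are due to Voronin (2025). Related work on estimated LPs concerns inference (Cho and Russell, 2024; Gafarov, 2025; Cox, Shi and Shimizu, 2025; Goff and Mbakop, 2025; Budanova and Mbakop, 2026). It studies coverage, power and length at fixed distributions or uniformly over classes. We know of no earlier calculation of the Bayes risk of (1). With one variable and one inequality, the problem is a truncated ratio of normal means (Fieller, 1954), and the logarithm is elementary. The general case requires control of all bases and of the boundary of feasibility.

Our tail bound belongs to smoothed analysis. Dunagan, Spielman and Teng (2003) bound the tail of Renegar's condition number by a first power, up to logarithms and polynomial factors in the dimensions. Cheung and Cucker (2011) study a condition number of the optimal basis for random programs. Friedlander, Kubal, Plan and Scott (2025) study exact regularization thresholds under random costs. For the exact penalty threshold we obtain a second power, and the only explicit dimension factor is the square root of the logarithm of the number of inequalities.

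Several tools are borrowed. Our change of variables is of Crofton type (Santaló, 1976), and the weighting of bases by determinants is familiar from Spielman and Teng (2004). One step adapts Nazarov's (2003) argument for Gaussian perimeters. The lower bounds use the van Trees inequality (Gill and Levit, 1995) and the constrained-risk idea of Brown and Low (1996).

Section 2 gives the setup, Section 3 measures the frequency of weak identification, and Section 4 derives the risk results. Proofs are in the appendices.

### Notation

We write $\iota$ for the vector of ones, $\mathrm{sv}_k$ for the $k$-th largest singular value, and $|S|$ for the Lebesgue measure of $S$. The standard normal density and distribution function are $\phi$ and $\Phi$. Perturbations of $\mu$ are written $h=\operatorname{vec}(h^M,h^c)$. We put $\epsilon=n^{-1/2}$ and $\bar\epsilon=\sqrt{\log n/n}$. The letter $C$ denotes a positive constant that may change between lines.

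## 2. Setup

The polytope $\Theta\subset\mathbb R^d$ is known and has nonempty interior. The vector $p$ is known, with $\|p\|=1$, and $p'\Theta=[\underline v,\overline v]$ has length $\Delta$. There are $q$ estimated inequalities, so $\mu\in\mathbb R^m$ with $m=q(d+1)$. Appending the fixed inequalities of $\Theta$ to $(M,c)$ gives $(\bar M,\bar c)$.

Let $\Theta_I(\mu)$ be the feasible set of (1), and define the slack
$$\tau(\mu)=\max_{\theta\in\Theta}\min_j\,(M_j\theta-c_j).$$
The feasible programs form the set $\mathcal M=\{\tau\ge0\}$, and $V=+\infty$ outside it.

**Definition 1.** A program is *degenerate* if $\tau(\mu)=0$ and $p'\Theta_I(\mu)$ has positive length.

At a degenerate program Slater's condition fails, while $p'\theta$ remains partially identified. The row-collapse limit in Voronin's simulations is an example.

**Assumption 1 (Gaussian experiment).** We observe $\hat\mu=\mu+\epsilon Z$, where $\mu\in\mathcal M$, $Z\sim N(0,\Sigma)$, and $\Sigma$ is known and positive definite.

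**Assumption 2 (Prior).** The prior $\Pi$ has density $f\mathbf 1_{\mathcal M}$. The function $f\ge0$ is continuous and compactly supported on $\mathbb R^m$, and is positive at some degenerate program.

With $\Sigma=I$, Assumption 1 is the experiment in which Voronin proves that uniform estimation is impossible. It excludes models in which estimated coefficients are tied together exactly, such as estimated equality constraints. The mean squared error and average risk of an estimator $\tilde V_n$ are
$$r_n(\mu)=\mathbb E_\mu(\tilde V_n-V(\mu))^2,\qquad R_n(\tilde V_n)=\int r_n\,d\Pi .$$

A *multiplier* at $\mu\in\mathcal M$ is a vector $\lambda\ge0$ with $V(\mu)=\min_{\theta\in\Theta}\{p'\theta+\lambda'(c-M\theta)\}$. Multipliers are the subgradients of the convex map $c\mapsto V$, so the multiplier $\lambda(\mu)$ is unique almost everywhere. We measure identification strength by
$$\rho(\mu)=1/\min\{\|\lambda\|_1:\lambda\text{ is a multiplier at }\mu\}\in(0,\infty].$$
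Fix $K_\Theta$ such that $\|h^c-h^M\theta\|_1\le K_\Theta\|h\|$ on $\Theta$. Evaluating the Lagrangian at a solution of the perturbed program gives
$$V(\mu+h)\ge V(\mu)-K_\Theta\|h\|/\rho(\mu).\tag{2}$$

**Example 1.** Let $d=q=1$, $p=1$, $\Theta=[0,1]$ and $\Sigma=I$. If $0<c<M$, then $V=c/M$ and $\rho=M$. Thus $\rho$ plays the role of a first-stage coefficient. The only degenerate program is $M=c=0$, where $V=0$.

### 2.1 Available estimators

The penalized value is
$$V(\mu;w)=\min_{\theta\in\Theta}\{p'\theta+w\,\iota'(c-M\theta)^+\}.$$
Its debiased version $\hat V(\mu;w)$ is the largest value of $p'\theta$ among the minimizers. The standard exact penalty property (Voronin, 2025, Section 3) states that
$$\hat V(\mu;w)\le V(\mu;w)\le V(\mu),\quad\text{with equalities if }w>\|\lambda\|_\infty\text{ for some multiplier }\lambda.\tag{3}$$
On $\mathcal M$, the bias $B_w=V-\hat V(\cdot\,;w)$ therefore lies in $[0,\Delta]$ and vanishes where $\rho>1/w$.

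## 3. The Frequency of Weak Identification

### 3.1 An inverse-square law

By (3), the tail of $\|\lambda\|_\infty$ controls how often a given penalty is too small. Our first result bounds that tail around an arbitrary program. Let $H_q=\mathbb E\max_{j\le q}z_j^+$ for independent standard normal $z_j$, so that $H_q\le\sqrt{2\log(q+1)}$.

**Theorem 1.** *Let $\mu\sim N(\bar\mu,s^2I_m)$, with any $\bar\mu\in\mathbb R^m$ and $s>0$. For every $w>0$,*
$$\mathbb P\big[\mu\in\mathcal M,\ \|\lambda(\mu)\|_\infty>w\big]\le\frac{\Delta H_q}{2\sqrt{2\pi}\,s^2w^2}.$$
*The constant is optimal for $q=1$. As $q\to\infty$, it cannot be reduced by more than a factor $e+o(1)$.*

**Remark 1.** A penalty of order $s^{-1}\sqrt{\Delta H_q/\bar\alpha}$ thus makes the probability of a feasible program with an inexact penalty at most $\bar\alpha$. Voronin calibrates the penalty from the least singular value of an unselected random matrix (Tao and Vu, 2010). For rows of norm $s\sqrt d$, that gives order $s^{-1}\sqrt d/\bar\alpha$. The powers of $\bar\alpha$ differ because an optimal basis must place its vertex in $\Theta$, which a nearly singular basis rarely does.

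### 3.2 Coordinates around degenerate programs

Exact constants require a description of all weakly identified programs. Define the profile
$$G_\mu(t)=\min\big\{\max_j(c_j-M_j\theta):\ \theta\in\Theta,\ p'\theta=t\big\},\qquad t\in[\underline v,\overline v].$$
It is convex and piecewise affine in $t$, and $K_\Theta$-Lipschitz in $\mu$. Moreover, $p'\Theta_I=\{G_\mu\le0\}$ and $\tau=-\min G_\mu$.

Put $u(\alpha,\beta)=\operatorname{vec}(\alpha\iota p',\beta\iota)$ and $u_v=u(1,v)$. Shifts in this plane add a line to the profile:
$$G_{\mu+u(\alpha,\beta)}(t)=G_\mu(t)+\beta-\alpha t.\tag{4}$$
Let $Y$ be the orthogonal complement of the plane. Write $\mu=y+u(\alpha,\beta)$ with $y\in Y$, and normalize $dy$ so that $d\mu=dy\,d\alpha\,d\beta$. For $v$ interior to an affine piece of $G_y$, subtracting that piece produces a degenerate program,
$$\xi=\xi(y,v)=y+u\big(G_y'(v),\ vG_y'(v)-G_y(v)\big).$$

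**Lemma 1.** *For $\rho>0$, the program $\xi+\rho u_v$ has value $v$ and identification strength $\rho$. For every measurable $F\ge0$,*
$$\int_{\{\underline v<V<\infty\}}F\,d\mu=\int_Y\int_{\underline v}^{\overline v}\int_0^\infty F(\xi+\rho u_v)\,\rho\,d\rho\,dv\,dy.\tag{5}$$

The factor $\rho$ in (5) is the source of the inverse-square law. The next lemma shows that, near almost every $\xi$, the problem reduces to a single inequality $at\ge b$, as in Example 1.

**Lemma 2.** *For almost every $(y,v)$, called generic, the following holds. The zero set of $G_\xi$ is an interval $[L,U]$ with $L=V(\xi)<v<U$. There are functions $a,b$, smooth near $\xi$ and vanishing at $\xi$, such that for every $\eta>0$ and all $\mu$ close enough to $\xi$,*
$$G_\mu(t)=b(\mu)-a(\mu)t,\qquad t\in[L+\eta,U-\eta].\tag{6}$$
*The function $a$ does not depend on $c$, and $b$ is affine in $c$. A shift by $u(\alpha,\beta)$ adds $(\alpha,\beta)$ to $(a,b)$.*

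In particular, $V=b/a$ and $\rho=a$ whenever $\mu$ is near $\xi$, $a>0$, and $b/a$ is near $v$.

Let $\ell=\nabla_cb(\xi)$, which satisfies $\ell\ge0$ and $\iota'\ell=1$. Let $g=\nabla b(\xi)-v\nabla a(\xi)$, and define
$$J=v-V(\xi),\qquad\omega^2=\operatorname{Var}(g'Z),\qquad\psi^2=\operatorname{Var}\big(\nabla a(\xi)'Z\mid g'Z\big).$$
Here $J$ is the jump in the bound, $\omega^2$ is the variance of the binding moment, and $\psi^2$ is the residual first-stage variance. Writing $\langle F\rangle=\iint F(y,v)f(\xi(y,v))\,dv\,dy$, our constants are
$$C_0=\tfrac12\big\langle J^2\|\ell\|_\infty^2\big\rangle,\qquad C_1=\tfrac12\langle\omega^2\rangle,\qquad C_2=\langle J^2\psi^2\rangle.\tag{7}$$

To interpret $C_1$, let $\sigma^2(\mu)=\nabla V'\Sigma\nabla V$ be the delta-method variance of the bound. Let $\kappa(\mu)$ be Voronin's polytope condition number: the minimum of $\mathrm{sv}_d(\bar M_A)$ over sets $A$ of $d$ linearly independent rows that bind at a vertex of $\Theta_I$. His $\delta$-condition requires $\kappa>\delta$.

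**Proposition 1.** *Under Assumptions 1 and 2, the constants in (7) are finite and positive. Moreover, $t^2\,\Pi[\sigma>t]\to C_1$ as $t\to\infty$, and $\Pi[\kappa\le\delta]\asymp\delta^2$ as $\delta\downarrow0$.*

## 4. Average Risk Theory

### 4.1 The efficiency bound and the optimal penalty

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\inf_{\tilde V_n}R_n(\tilde V_n)=(C_1+o(1))\frac{\log n}{n},$$
*where the infimum is over all estimators. For every deterministic $w_n\to\infty$,*
$$R_n\big(\hat V(\hat\mu;w_n)\big)=(C_1+o(1))\frac{\log n}{n}+\frac{C_0+o(1)}{w_n^2}.\tag{8}$$
*Hence the debiased penalty estimator attains the bound if and only if $w_n\sqrt{\log n/n}\to\infty$.*

**Remark 2.** The choice $w_n=\sqrt n/(\log n)^{1/4}$ is efficient for every prior in Assumption 2 and every $\Sigma$. It also satisfies Voronin's conditions for pointwise $\sqrt n$-consistency. A scalar penalty growing like $\log n$, the speed used in his simulations, has average risk of order $(\log n)^{-2}$. The slow choice serves a different goal, since it keeps his worst-case bound $w_n/\sqrt n$ on overestimation small.

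Debiasing is essential for (8).

**Proposition 2.** *Under Assumptions 1 and 2, $\ \inf_{w>0}R_n\big(V(\hat\mu;w)\big)\asymp n^{-3/4}$.*

Intuitively, the sample LP is infeasible with probability of order $\epsilon$. On that event the penalty term has size $w\epsilon$, which contributes $w^2\epsilon^3$ to the risk. Balancing this against $w^{-2}$ gives $n^{-3/4}$. Debiasing removes the penalty term and so permits a much larger $w$.

### 4.2 The price of accuracy at degenerate programs

Pointwise $\sqrt n$-consistency allows errors of order one whose probability vanishes slowly. For $\gamma\in(0,1]$, consider the mean-square requirement
$$r_n(\mu)=O(n^{-\gamma})\quad\text{for every }\mu\in\mathcal M.\tag{9}$$
The implicit constant may depend on $\mu$ in any way.

We construct an optimal estimator subject to (9). If the sample LP is feasible, let $\hat A$ be its first optimal basis in some fixed ordering. An *optimal basis* is a set $A$ of $d$ rows such that $\bar M_A$ is invertible, $\bar M_A^{-1}\bar c_A$ is feasible, and $(\bar M_A')^{-1}p\ge0$. Define
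$$\mathcal Z_A=\{\mu:\operatorname{rk}(\bar M_A\ \ \bar c_A)<d\},\qquad T_n=n\inf_{\mu\in\mathcal Z_{\hat A}}(\hat\mu-\mu)'\Sigma^{-1}(\hat\mu-\mu),$$
with $\inf\emptyset=\infty$. This is the rank statistic of Cragg and Donald (1997), applied to the selected system. Set $k_n=2\gamma\log n+m\log\log n$ and
$$V_n^*=\begin{cases}V(\hat\mu)&\text{if }\hat\mu\in\mathcal M\text{ and }T_n>k_n,\\[2pt] \hat V\big(\hat\mu;\ \sqrt n/(\log n)^{3/4}\big)&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Under Assumptions 1 and 2, every estimator sequence satisfying (9) has*
$$\liminf_{n\to\infty}\frac n{\log n}R_n(\tilde V_n)\ge C_1+\gamma C_2.$$
*The estimator $V_n^*$, which does not depend on the prior, satisfies (9) and*
$$R_n(V_n^*)=(C_1+\gamma C_2+o(1))\frac{\log n}n.$$

To see where the extra term comes from, note that (9) forces an estimator to report approximately the degenerate value at all programs within about $\sqrt{2\gamma\log n}$ standard errors of a typical degenerate one. Degenerate programs have codimension two. This neighborhood therefore has prior mass of order $\log n/n$, the same order as the Bayes risk.

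**Remark 3.** By Theorem 3, no estimator attaining the bound of Theorem 2 satisfies (9), for any $\gamma>0$. This applies in particular to the posterior mean.

**Example 1 (cont'd).** Here $\xi=0$, $J=v$, $\ell=1$ and $\omega^2=\psi^{-2}=1+v^2$. Thus
$$C_0=f(0)/6,\qquad C_1=2f(0)/3,\qquad C_2=(1-\pi/4)f(0).$$
Parametric mean squared error at the single program $M=c=0$ raises the optimal average risk by about 32%, whatever the prior.

## Appendix A. Geometry

### A.1 Proof of Lemma 1

Let $G$ be convex and piecewise affine on a compact interval $I$, and let $V(\alpha,\beta)=\min\{t\in I:G(t)+\beta-\alpha t\le0\}$.

If $\min I<V<\infty$, then $\beta=\alpha V-G(V)$. The pairs for which $V$ is a kink or equals $\max I$ therefore lie on finitely many lines. For all other such pairs, $\alpha-G'(V)>0$.

Conversely, let $v$ be interior to a piece and let $\rho>0$. By convexity, the pair
$$\alpha=G'(v)+\rho,\qquad\beta=\alpha v-G(v)\tag{10}$$
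has $V=v$ and $\partial V/\partial\beta=1/\rho$. Thus (10) is a bijection up to null sets. On each piece its Jacobian is $\alpha-G'(v)=\rho$.

Apply this to $G_y$, use (4), and integrate over $y$. Every multiplier satisfies $\iota'\lambda=\partial V/\partial\beta=1/\rho$. ∎

### A.2 Proof of Theorem 1

Put $\alpha=Mp$ and condition on $M^\perp=M-\alpha p'$, which is independent of $(\alpha,c)$. Define $x(v)=c-v\alpha$ and
$$\mathcal K_v=\{x\in\mathbb R^q:\ x\le M^\perp\theta\text{ for some }\theta\in\Theta\text{ with }p'\theta=v\}.$$
Then $v\in p'\Theta_I$ if and only if $x(v)\in\mathcal K_v$.

If $V=v$, a multiplier satisfies $\lambda'(x(v)-M^\perp\theta)\ge0$ whenever $\theta\in\Theta$ and $p'\theta=v$. It is therefore an outer normal to $\mathcal K_v$ at $x(v)$. Say that a nonzero vector $\lambda\ge0$ has *type $j$* if $j$ is the first index at which it attains its maximum.

**Step 1: one row at a time.** Condition also on all rows other than $j$. Let $I_j$ be the interval of values of $p'\theta$ that those rows allow. On $I_j$, define
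$$x_j^*(v)=\max\{x_j:(x_j,x_{-j}(v))\in\mathcal K_v\}.$$
This is the maximum of $M_j^\perp\theta$ over the slice $p'\theta=v$ of a fixed polytope, so it is concave and piecewise affine. Let $Q_j(v)$ be the event that $v\in I_j$ and $\mathcal K_v$ has an outer normal of type $j$ at $(x_j^*(v),x_{-j}(v))$. This event does not involve $(\alpha_j,c_j)$.

Apply (10) to $G=-x_j^*$ and the pair $(\alpha_j,c_j)$. Almost surely on $\mathcal M$ we have $\lambda_j=\partial V/\partial c_j$. Hence $\lambda_j>w$ implies $V>\min I_j$, and the coordinate $\rho$ in (10) is less than $1/w$.

Let $z_j(v)$ be $x_j(v)$ standardized by its mean and standard deviation, and let $z_j^*(v)$ be the same transformation of $x_j^*(v)$. On the line $c_j-v\alpha_j=x_j^*(v)$, the density of $(\alpha_j,c_j)$ is at most $\phi(z_j^*)/(\sqrt{2\pi}s^2)$. Since $\int_0^{1/w}\rho\,d\rho=1/(2w^2)$, the probability in the theorem is at most
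$$\frac1{2\sqrt{2\pi}s^2w^2}\int_{\underline v}^{\overline v}\sum_j\mathbb E\big[\mathbf 1_{Q_j(v)}\phi(z_j^*(v))\big]\,dv.$$

**Step 2: disjointness.** Fix $v$. We claim that the events $Q_j\cap\{z_j>z_j^*\}$ are disjoint. Suppose two of them hold, for $i<j$, and put $t_k=x_k-x_k^*>0$ for $k=i,j$. With $e_k$ the coordinate vectors, both $x-t_ie_i$ and $x-t_je_j$ belong to $\mathcal K_v$.

A normal $\lambda$ of type $j$ at the second point gives $\lambda_jt_j\le\lambda_it_i$. As $\lambda_i<\lambda_j$, this implies $t_j<t_i$. A normal of type $i$ at the first point similarly implies $t_i\le t_j$, a contradiction.

Now $\phi(t)=\mathbb E[z_j\mathbf 1\{z_j>t\}]$, and $z_j$ is independent of $(Q_j,z_j^*)$. Thus
$$\sum_j\mathbb E[\mathbf 1_{Q_j}\phi(z_j^*)]=\mathbb E\sum_jz_j\mathbf 1_{Q_j}\mathbf 1\{z_j>z_j^*\}\le H_q.$$

**Step 3: sharpness.** Take $d=1$, $p=1$ and $\Theta=[0,\Delta]$. Let $M$ have mean zero and $c$ have mean $-st\iota$. Then $x_j^*=0$, and almost surely at most one multiplier is positive. By (10), $w^2$ times the probability converges to
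$$\frac{q\,\phi(t)}{2\sqrt{2\pi}s^2}\int_0^\Delta\Phi\big(t/\sqrt{1+v^2}\big)^{q-1}dv.$$
For $q=1$ and $t=0$, this equals the stated constant. For $1-\Phi(t)=1/q$ and $\Delta\downarrow0$, its ratio to that constant tends to $q\phi(t)(1-1/q)^{q-1}/H_q$. This converges to $1/e$, because $q\phi(t)\sim H_q\sim\sqrt{2\log q}$. ∎

### A.3 Proof of Lemma 2

For a set $A$ of $d$ rows of $(\bar M,\bar c)$, let $\chi_A\in\{0,1\}^d$ mark the estimated rows, and put
$$\Xi_A=\begin{pmatrix}\bar M_A&\chi_A\\p'&0\end{pmatrix}.$$
Call $A$ *admissible* if $\det\Xi_A$ is not the zero polynomial. Where $\Xi_A$ is invertible, the equations
$$\bar\ell'\bar M_A=a_Ap',\qquad\bar\ell'\chi_A=1,\qquad b_A=\bar\ell'\bar c_A\tag{11}$$
determine $\bar\ell$, $a_A$ and $b_A$ as rational functions of $\mu$. The first two do not depend on $c$. A shift by $u(\alpha,\beta)$ leaves $\det\Xi_A$ and $\bar\ell$ unchanged, and adds $(\alpha,\beta)$ to $(a_A,b_A)$.

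The value $G_\mu(t)$ is the minimum of $z$ subject to $\theta\in\Theta$, $p'\theta=t$ and $M\theta+z\iota\ge c$. At an optimal vertex, $\bar M_A\theta+z\chi_A=\bar c_A$ for some $A$ with $\Xi_A$ invertible. Hence $G_\mu(t)=b_A-a_At$ for some admissible $A$. In particular, the number of pieces of $G_\mu$ is bounded by a constant $N$.

Call $(y,v)$ generic if three conditions hold:

- every admissible $\Xi_A$ is invertible at $y$;
- pairs $(a_A,b_A)$ that differ as rational functions differ at $y$;
- $v$ is interior to a piece of $G_y$.

The first two conditions fail on a shift-invariant null set, so almost every $(y,v)$ is generic. By shift invariance, they also hold at $\xi$.

The function $G_\xi$ vanishes exactly on the maximal piece $[L,U]$ containing $v$. So some pair vanishes at $\xi$, and it is unique as a pair of rational functions. Call it $(a,b)$.

For small $\eta$, choose $t_1<L+\eta<t_2<U-\eta<t_3$ in $(L,U)$ at which none of the other lines $b_A(\xi)-a_A(\xi)t$ vanishes. By continuity, $G_\mu(t_i)=b(\mu)-a(\mu)t_i$ for $\mu$ near $\xi$. A convex function that agrees with a line at three points agrees with it between them. This proves (6). ∎

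### A.4 Proof of Proposition 1

**Finiteness.** Since $y$ is the projection of $\xi$ on $Y$, the integrals in (7) run over a bounded set. By (6) and the Lipschitz property of $G$, we have $\|\nabla b(\xi)-t\nabla a(\xi)\|\le K_\Theta$ for $t\in[L,U]$. Hence $\|g\|\le K_\Theta$ and $J\|\nabla a(\xi)\|\le2K_\Theta$, so all three integrands are bounded.

**Positivity.** The shift property makes $\nabla a$ and $\nabla b$ linearly independent, so the integrands are positive. Let $\xi_0$ be degenerate with $f(\xi_0)>0$, and let $y_0$ be its projection on $Y$. Fix a compact interval of positive length in the interior of $\{G_{\xi_0}=0\}$. As $y\to y_0$, convexity implies that $G_y$ and $G_y'$ converge uniformly there. Thus $\xi(y,v)\to\xi_0$ uniformly on that interval, and $\langle1\rangle>0$.

**The tail of $\sigma$.** By (2), $\sigma\le C/\rho$. For generic $(y,v)$ and small $\rho$, Lemma 2 gives $\nabla V(\xi+\rho u_v)=g/\rho$, so $\sigma=\omega/\rho$. Substitute $\rho=x/t$ in (5). Dominated convergence gives $t^2\Pi[\sigma>t]\to\langle\int_0^\omega x\,dx\rangle=C_1$.

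**The tail of $\kappa$.** An optimal basis supplies a multiplier with $\|\lambda\|\le1/\kappa$, so $\kappa\le\sqrt q\rho$. By (5), $\Pi[\rho\le x]\sim\langle1\rangle x^2/2$. This gives the lower bound.

For the upper bound we introduce *face coordinates*. Let $A$ consist of $k\ge1$ estimated rows and $d-k$ linearly independent fixed rows. Parametrize by $x\in\mathbb R^k$ the affine space on which the fixed rows bind. There the estimated rows read $Wx\ge c^A$, with $W$ of size $k\times k$. The entries of $(W,c^A)$ are linearly independent linear functions of $\mu$, and $W$ is singular exactly when $\bar M_A$ is.

Suppose all rows of $A$ bind at a point of $\Theta$. For a given $W$ in a bounded set,
$$c^A\text{ lies in a set of volume at most }C|\det W|\le C\,\mathrm{sv}_k(W).\tag{12}$$

A unit vector $z$ with $\|\bar M_Az\|\le\delta$ is within $C\delta$ of the kernel of the fixed rows. So $\mathrm{sv}_d(\bar M_A)\le\delta$ implies $\mathrm{sv}_k(W)\le C\delta$ for small $\delta$. Bounded matrices with this property have volume $O(\delta)$, since one column lies within $C\delta$ of the span of the others. Combine this with (12) and sum over $A$. Sets with $k=0$ do not contribute for small $\delta$. ∎

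## Appendix B. Risk

Throughout, $h=\epsilon Z$ and $D=K_\Theta\|h\|$. Unsubscripted expectations are over $Z$ and $\mu\sim\Pi$. The event $\|h\|>1$ has exponentially small probability and is negligible in all upper bounds below, so we omit it. On its complement, the segment from $\mu$ to $\hat\mu$ stays in a fixed ball. All volumes are taken within that ball.

### B.1 Technical lemmas

**Lemma 3.** *For all $x,D>0$:*

1. $|\{\rho\le x\}|\le Cx^2$ *and* $\int_{\{\rho\le x\}}\rho^{-1}d\mu\le Cx$;
2. $|\{0\le\tau\le D\}|\le CD$ *and* $|\{0\le\tau\le D,\ \rho\le x\}|\le CDx$;
3. $\int_{\{0\le\tau\le D\}}\big|\{t:G_\mu(t)\le4D\}\big|^2d\mu\le CD^2$.

*Proof.* Part 1 follows from (5), since $\rho=\infty$ where $V=\underline v$.

Given $(y,\alpha)$, the condition $0\le\tau\le D$ confines $\beta$ to an interval of length $D$. This gives the first bound in part 2. Next, $\tau(\xi+\rho u_v)\ge\rho(U-v)$. Given $(y,\rho)$, the condition $\tau\le D$ therefore confines $v$ to a set of length at most $ND/\rho$. Now apply (5).

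For part 3, let $s_i$ be the slopes of $G_y$. Since $G_\mu\ge-D$, the set in question has length at most $\sum_i\min\{\Delta,5D/|s_i-\alpha|\}$. The square of this sum integrates over $\alpha$ to at most $CD$. Integration over $\beta$ contributes another factor $D$. ∎

**Lemma 4.** *Let $(y,v)$ be generic. Suppose $w_n\to\infty$, $\rho_n>0$, and $w_n\rho_n\to x\in[0,\infty)$ with $x\ne\|\ell\|_\infty$. Then*
$$B_{w_n}(\xi+\rho_nu_v)\to J\,\mathbf 1\{x<\|\ell\|_\infty\}.$$

*Proof.* The multiplier is eventually $\ell/\rho_n$, so (3) covers the case $x>\|\ell\|_\infty$. Suppose $x<\|\ell\|_\infty$, and let $(M,c)$ be the coefficients of $\xi+\rho_nu_v$. The least total violation on the slice $p'\theta=t$ is
$$P(t)=\min\{\iota'z:\ z\ge0,\ G_{\operatorname{vec}(M,c-z)}(t)\le0\}.$$
For $t\in[L+\eta,v]$, the vector $z=\rho_n(v-t)\iota$ is feasible, so only small $z$ matter. For those, (6) turns the constraint into $\ell'z\ge\rho_n(v-t)$. Hence $P(t)=\rho_n(v-t)/\|\ell\|_\infty$.

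The convex function $t+w_nP(t)$ is thus eventually strictly increasing on $[L+\eta,v]$, which gives $\hat V\le L+\eta$. On the other hand, penalized minimizers have total violation at most $\Delta/w_n$. Their limit points lie in $\Theta_I(\xi)$, so $\liminf\hat V\ge L$. ∎

**Lemma 5.** *Every estimator sequence satisfies*
$$\liminf_{n\to\infty}\ \bar\epsilon^{-2}\int_{\{\rho>\epsilon\log n\}}r_n\,d\Pi\ge C_1.$$

*Proof.* Let $\varphi$ be a smooth density supported in the unit ball, with finite Fisher information, and put $\varphi_K(x)=K^{-m}\varphi(x/K)$. Let $F_n=f\mathbf 1_{\mathcal M}\mathbf 1\{\rho>\epsilon\log n\}$. By translation invariance, the integral in the lemma equals
$$\iint(r_nF_n)(\mu+\epsilon x)\,\varphi_K(x)\,dx\,d\mu.$$
Restrict it to $\mu=\xi+\epsilon^\vartheta u_v$ with $0<\vartheta<1$. By (5), the volume element is $\log(1/\epsilon)\,\epsilon^{2\vartheta}d\vartheta\,dv\,dy$.

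Fix $\vartheta$ and a generic $(y,v)$. At $\mu+\epsilon x$, uniformly over $\|x\|\le K$, we have $a\sim\epsilon^\vartheta$ and $b/a\to v$. Therefore $F_n\to f(\xi)$ and $\epsilon^\vartheta\nabla V\to g$ there.

We use the van Trees inequality in the following form. For $X\sim N(x,\Sigma)$, a prior $\varphi_K$ and any vector $z$, the Bayes risk for a smooth target $\Psi(x)$ is at least
$$\frac{\big(\int z'\nabla\Psi\,\varphi_K\big)^2}{z'\Sigma^{-1}z+\int(z'\nabla\varphi_K)^2/\varphi_K}.$$
Taking $\Psi(x)=V(\mu+\epsilon x)$ and $z=\Sigma g$ gives
$$\int r_n(\mu+\epsilon x)\varphi_K(x)\,dx\ge\epsilon^{2-2\vartheta}\,\frac{\omega^4+o(1)}{\omega^2+C/K^2}.$$
Since $\epsilon^2\log(1/\epsilon)=\bar\epsilon^2/2$, the claim follows by applying Fatou's lemma and then letting $K\to\infty$. ∎

The last lemma is a deterministic form of Voronin's pointwise theorem. We include a condensed version of his argument.

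**Lemma 6.** *For each $\mu\in\mathcal M$ there is $K<\infty$ such that $|\hat V(\mu+h;w)-V(\mu)|\le K\|h\|$ whenever $w\ge K$ and $w\|h\|\le1/K$.*

*Proof.* Otherwise there are $w_i\to\infty$, perturbations $h_i$ with $w_i\|h_i\|\to0$, and penalized minimizers $\theta_i$ with $|p'\theta_i-V(\mu)|>i\|h_i\|$. Along a subsequence, $\theta_i\to\theta^*$, and the set $A$ of binding rows (including fixed rows) and the set $S$ of violated rows are constant. The penalized values are at most $V(\mu)+o(1)$, so $\theta^*$ solves (1). Also $\bar M_A\theta^*=\bar c_A$.

In the stationarity condition, violated rows have weight $w_i$ and binding estimated rows have weights in $[0,w_i]$. Multiplying that condition by $z\in\ker\bar M_A$ gives $p'z=w_i\iota'M_Sz+O(w_i\|h_i\|)$. This forces $\iota'M_Sz=0$, and then $p'z=0$. So $p=\bar M_A'r$ for some $r$, and
$$p'(\theta_i-\theta^*)=r'(\bar M_A\theta_i-\bar c_A)=O(\|h_i\|),$$
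a contradiction. ∎

### B.2 Proof of Theorem 2

Write $w=w_n$. Let $\mathcal I=\{\tau(\mu)>D\}$, and on this event put $e_n=V(\hat\mu)-V(\mu)$.

**Step 1: near the boundary of feasibility.** Let $\hat\theta$ be a sample penalized minimizer, with population violation $\nu=\iota'(c-M\hat\theta)^+$. As in the proof of Voronin's uniform rate,
$$V(\mu)-\nu/\rho(\mu)+w(\nu-D)\le V(\hat\mu;w)\le V(\mu)+wD.$$
If $\rho(\mu)>2/w$, this gives $\nu\le4D$. The interval $\{G_\mu\le4D\}$ then contains $V(\mu)$ and $\hat V(\hat\mu;w)$. It also contains $V(\hat\mu)$ whenever the latter is finite. If $\rho(\mu)\le2/w$, we bound the error by $\Delta$.

Let $\tilde V$ be any estimator that always equals either $\hat V(\hat\mu;w)$ or a finite $V(\hat\mu)$. Parts 2 and 3 of Lemma 3, applied conditionally on $Z$, give
$$\mathbb E\big[(\tilde V-V(\mu))^2\mathbf 1_{\mathcal I^c}\big]=O(\epsilon^2+\epsilon/w).\tag{13}$$

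**Step 2: the plug-in error.** On $\mathcal I$, the segment from $\mu$ to $\hat\mu$ lies in $\{\tau>0\}$. There $\rho\ge\tau/\Delta$. By (2), $V$ is locally Lipschitz on that set, with $\|\nabla V\|\le K_\Theta/\rho$ almost everywhere. Thus, almost surely on $\mathcal I$,
$$e_n=\int_0^1\nabla V(\mu+th)'h\,dt.$$
Split this integral as $X_1+X_2$, where $X_1$ covers the points with $\rho(\mu+th)>\epsilon$. Then $|e_n|\le|X_1|+\min\{\Delta,|X_2|\}$. By part 1 of Lemma 3,
$$\mathbb E[\min\{\Delta,|X_2|\}^2\mathbf 1_{\mathcal I}]\le\Delta\,\mathbb E[|X_2|\mathbf 1_{\mathcal I}]=O(\epsilon^2).$$
Jensen's inequality and a translation give
$$\mathbb E[X_1^2\mathbf 1_{\mathcal I}]\le\epsilon^2\,\mathbb E\int_0^1\int_{\{\rho>\epsilon\}}(\nabla V(\mu)'Z)^2f(\mu-th)\,d\mu\,dt.$$
The region $\rho>1$ contributes $O(\epsilon^2)$. On the rest, use (5) with $\rho=\epsilon^\vartheta$. The result is $\bar\epsilon^2/2$ times the expected integral of
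$$\big(\rho\nabla V(\xi+\rho u_v)'Z\big)^2f(\xi+\rho u_v-th)$$
over a bounded set of $(t,\vartheta,v,y)$. This integrand is at most $C\|Z\|^2$ and converges almost everywhere to $(g'Z)^2f(\xi)$. Hence
$$\mathbb E[e_n^2\mathbf 1_{\mathcal I}]\le(C_1+o(1))\bar\epsilon^2.\tag{14}$$

**Step 3: the bias.** On $\mathcal I$, the error of the debiased estimator is $e_n-B_w(\hat\mu)$. Take $\hat\mu$ as the variable of integration. The indicator of $\mathcal I$ lies between those of $\{\tau(\hat\mu)>2D\}$ and $\{\hat\mu\in\mathcal M\}$. By part 2 of Lemma 3, replacing it with the latter changes the integral of $B_w^2$ by $O(\epsilon/w)$.

Now use (5) with $\rho=x/w$ for $0<x\le1$. Lemma 4 and dominated convergence yield
$$\mathbb E[B_w(\hat\mu)^2\mathbf 1_{\mathcal I}]=(C_0+o(1))/w^2+O(\epsilon/w).$$

**Step 4: the cross term.** By (2), $|e_n|\le D/\rho(\mu)+D/\rho(\hat\mu)$. Bound each $1/\rho$ by $w+\rho^{-1}\mathbf 1\{\rho\le1/w\}$. Since $B_w(\hat\mu)$ vanishes unless $\rho(\hat\mu)\le1/w$, part 1 of Lemma 3 gives
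$$\mathbb E[|e_n|B_w(\hat\mu)\mathbf 1_{\mathcal I}]=O(\epsilon/w).\tag{15}$$

**Step 5: conclusion.** We have shown that
$$R_n(\hat V(\hat\mu;w))=\mathbb E[e_n^2\mathbf 1_{\mathcal I}]+(C_0+o(1))/w^2+O(\epsilon^2+\epsilon/w).$$
The remainder is $o(\bar\epsilon^2+w^{-2})$, because $2\epsilon/w\le(\bar\epsilon^2+w^{-2})/\sqrt{\log n}$.

Take $w=n$ and compare with Lemma 5. This proves the first claim and shows that (14) holds with equality. The left side of (14) does not depend on $w$, so (8) follows for every $w_n\to\infty$. ∎

### B.3 Proof of Proposition 2

**Upper bound.** The error $V(\hat\mu;w)-V(\mu)$ is at least the error of the debiased estimator. It is at most $e_n$ on $\mathcal I$, and at most $wD$ always. Theorem 2 and part 2 of Lemma 3 therefore bound the risk by $O(\bar\epsilon^2+w^{-2}+w^2\epsilon^3)$. Take $w=n^{3/8}$.

**Lower bound for large penalties.** Put $w^*=Kn^{3/8}$, and let $w\ge w^*$. With fixed positive probability, $Z^c-Z^M\theta\ge2\iota$ on all of $\Theta$. Also $\Pi[\tau\le\epsilon]\ge\epsilon/C$, because $f$ is positive near a zero of $\tau$, and $\tau$ has slope $-1$ in $\beta$.

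When both events occur, $\tau(\hat\mu)\le-\epsilon$, so $V(\hat\mu;w)-\hat V(\hat\mu;w)\ge w\epsilon$. By the triangle inequality and (8), uniformly over $w\ge w^*$,
$$R_n(V(\hat\mu;w))^{1/2}\ge\big(K/C-C/K-o(1)\big)n^{-3/8}.$$
Fix $K$ large enough that $K/C>C/K$.

**Lower bound for small penalties.** Evaluating the objective with penalty $w^*$ at a minimizer for $2w^*$ shows that $V(\mu;w^*)\le V(\mu)-B_{2w^*}(\mu)/2$. The penalized value is nondecreasing in $w$. For every $w\le w^*$, it follows that
$$V(\mu)-V(\hat\mu;w)\ge B_{2w^*}(\mu)/2-w^*D.$$
Here $w^*D\to0$ for each $Z$. Formula (5), Lemma 4 and Fatou's lemma give a risk of at least $(C_0+o(1))/(4w^*)^2$, which has order $n^{-3/4}$. ∎

### B.4 Proof of Theorem 3

For generic $(y,v)$, the set $\mathcal Z=\{a=b=0\}$ is a smooth manifold near $\xi$. It is parametrized by $\zeta(\tilde y)=\tilde y-u(a(\tilde y),b(\tilde y))$, for $\tilde y\in Y$ near $y$.

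Let $\Gamma$ be the covariance matrix of $(\nabla a(\xi)'Z,\nabla b(\xi)'Z)$. Then $(1,v)\Gamma^{-1}(1,v)'=\omega^2/\det\Gamma=\psi^{-2}$. Measure distance in the norm $(h'\Sigma^{-1}h)^{1/2}$. Linearizing $(a,b)$ gives
$$\operatorname{dist}(\xi+\rho u_v,\mathcal Z)=(1+o(1))\rho/\psi\qquad\text{as }\rho\downarrow0.\tag{16}$$
Below, $\mu_n=\xi+x\bar\epsilon u_v$ for a fixed $x>0$.

**Step 1: the lower bound.** We may assume that the estimator takes values in $[\underline v,\overline v]$. By (9), the measurable function $\bar r(\mu)=\sup_nn^\gamma r_n(\mu)$ is finite on $\mathcal M$. Set it to zero elsewhere.

There are only finitely many maps $\zeta$. By the Lebesgue density theorem, almost every $y$ is, for each of them, a density point of $\{\bar r\circ\zeta\le i\}$ for some integer $i$. Every $\tilde y$ near such a $y$ is within $o(\|\tilde y-y\|)$ of that set. (This is immediate if $Y=\{0\}$.) By (16), there are therefore $\xi_n\in\mathcal Z$ with
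$$\bar r(\xi_n)\le i,\qquad\operatorname{dist}(\mu_n,\xi_n)=(1+o(1))x\bar\epsilon/\psi.$$

Fix a small $\eta>0$. By (6), eventually $\xi_n\in\mathcal M$ and $V(\xi_n)\le L+\eta$. The event $Q_n=\{\tilde V_n>L+2\eta\}$ thus has probability at most $i\eta^{-2}n^{-\gamma}$ under $\xi_n$. The Neyman–Pearson lemma gives
$$\mathbb P_{\mu_n}[Q_n]\le\Phi\Big(\Phi^{-1}(i\eta^{-2}n^{-\gamma})+(x/\psi+o(1))\sqrt{\log n}\Big).$$
This tends to zero if $x<\psi\sqrt{2\gamma}$. Since $V(\mu_n)=v$ and $\eta$ is arbitrary, $\liminf r_n(\mu_n)\ge J^2$ for such $x$. By (5) and Fatou's lemma,
$$\liminf_{n\to\infty}\ \bar\epsilon^{-2}\int_{\{\rho\le\epsilon\log n\}}r_n\,d\Pi\ge\Big\langle J^2\int_0^{\psi\sqrt{2\gamma}}x\,dx\Big\rangle=\gamma C_2.$$
Lemma 5 supplies $C_1$ from the complementary region.

**Step 2: $V_n^*$ satisfies (9).** From now on, $w=\sqrt n/(\log n)^{3/4}$. Fix $\mu\in\mathcal M$. The event $Z'\Sigma^{-1}Z>k_n$ has probability $O(k_n^{m/2-1}e^{-k_n/2})=O(n^{-\gamma})$, and the error is always at most $\Delta$. Work on the complement, where $w\|h\|\le C(\log n)^{-1/4}$.

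Suppose the plug-in value is used, with basis $A$. Then $T_n>k_n$ implies $\mu\notin\mathcal Z_A$. The sample vertex shows that $\min_{\theta\in\Theta}\|\bar M_A\theta-\bar c_A\|\le D$ at the population coefficients. There are finitely many bases, so this minimum is zero for large $n$. Hence
$$\operatorname{rk}\bar M_A=\operatorname{rk}(\bar M_A\ \ \bar c_A)=d.$$
The sample multiplier supplied by $A$ is therefore bounded, and (3) gives $V(\hat\mu)=\hat V(\hat\mu;w)$ for large $n$.

So $V_n^*=\hat V(\hat\mu;w)$ on the whole event. Lemma 6 bounds its error there by $K\|h\|$, which proves (9).

**Step 3: the leading term of the average risk.** Here $\epsilon/w=o(\bar\epsilon^2)$. By (13)–(15), it suffices to show that
$$\limsup_{n\to\infty}\ \bar\epsilon^{-2}\,\mathbb E\big[B_w(\hat\mu)^2\mathbf 1\{T_n\le k_n\}\mathbf 1_{\mathcal I}\big]\le\gamma C_2.\tag{17}$$

Evaluate the test at $\hat\mu=\mu_n$. Let $A$ be an optimal basis and put $\bar\lambda=(\bar M_A')^{-1}p$. With $\rho=x\bar\epsilon$, we have $\chi_A'\bar\lambda=1/\rho\ne0$, so $\Xi_A$ is invertible. The solution of (11) is $\bar\ell=\rho\bar\lambda$, with $(a_A,b_A)=(\rho,\rho v)$. This pair vanishes at $\xi$, so it is the pair $(a,b)$.

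Wherever $\Xi_A$ is invertible, $\mathcal Z_A=\{a_A=b_A=0\}$. Indeed, a nonzero left null vector $z$ of $(\bar M_A\ \ \bar c_A)$ must have $z'\chi_A\ne0$, and after rescaling it solves (11) with $a_A=b_A=0$. The converse is immediate.

Thus (16) gives $T_n/\log n\to x^2/\psi^2$. Since $w\bar\epsilon\to0$, Lemma 4 gives $B_w(\mu_n)\to J$. Fix $X<\infty$. By (5) and dominated convergence, the region $\rho(\hat\mu)\le X\bar\epsilon$ contributes at most $\gamma C_2$ to (17).

**Step 4: the remaining region.** It remains to show that
$$\lim_{X\to\infty}\limsup_{n\to\infty}\ \bar\epsilon^{-2}\big|\{\hat\mu:\ T_n\le k_n,\ X\bar\epsilon<\rho(\hat\mu)<\infty\}\big|=0.$$
Fix the basis $\hat A=A$. Since $\rho<\infty$, it has $k\ge1$ estimated rows, and $p$ is not in the span of its fixed rows. We may therefore choose the face coordinates of Appendix A.4 with $p'\theta$ as the first coordinate.

Write $W=(W_1\ W_2)$, where $W_1$ is the first column. Let $d_1$ be the distance from $W_1$ to the range of $W_2$. Let $d_2=\mathrm{sv}_{k-1}(W_2)$, with $d_2=1$ if $k=1$. We use three bounds.

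- Stationarity reads $W'\lambda_A=(1,0,\dots,0)'$, where $\lambda_A$ collects the multipliers of the estimated rows. Hence $d_1=1/\|\lambda_A\|\ge\rho>X\bar\epsilon$ almost everywhere.
- The matrix $W$ is singular on $\mathcal Z_A$. Hence $T_n\le k_n$ implies $\mathrm{sv}_k(W)\le C\bar\epsilon$.
- If $z=W_1x_1+W_2x_2$, then $|x_1|\le\|z\|/d_1$ and $d_2\|x_2\|\le\|z\|+C|x_1|$. Hence $\mathrm{sv}_k(W)\ge d_1d_2/C$.

It follows that $d_1\le C\bar\epsilon/d_2$ and $d_2\le C/X$. For $k=1$, the set is empty once $X$ is large.

For $k\ge2$, integrate first over $c^A$, using (12), and then over $W_1$, which lies within $C\bar\epsilon/d_2$ of a hyperplane. The volume is at most
$$C\bar\epsilon^2\int_{\{\|W_2\|\le C,\ d_2\le C/X\}}d_2^{-1}\,dW_2.$$
Now $d_2^{-1}$ is at most the sum of the reciprocal distances from each column of $W_2$ to the span of the others. Those spans have codimension two in $\mathbb R^k$, so $d_2^{-1}$ is locally integrable. The integral therefore tends to zero as $X\to\infty$. Summing over $A$ proves (17), and Step 1 gives the matching lower bound. ∎
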